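\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\U}{\mathbb U}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\bPsi}{\mathbf\Psi}

\begin{document}
\title{Completing Finite-Memory Bases for Q-Learning\\ in POMDPs with Fast Filter Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Q-learning with linear function approximation and finite memory for a partially observed Markov decision process (POMDP) with discount factor $\beta$ and $m$ actions, explored uniformly at random. The usual covariance condition forces $\kappa:=\beta\sqrt m<1$ once the span contains the action indicators. We show that filter stability can take its place. Suppose that the channel density is bounded above and below, that it and the bounded cost are Lipschitz in the observation, and that the filter forgets its prior along every path at a rate $r$ with $\kappa r<1$. We give an explicit, model-independent enlargement of the basis, which turns $d$ product-form functions of $N$ time steps into $O(Nd)$ functions. With the inverse covariance matrix as gain, Q-learning on the enlarged basis is almost surely bounded. If the action gap has margin exponent $a$ and $\kappa r^{\min(1,a/2)}<1$, then the asymptotic error and the loss of the greedy policies are $O(\lambda^\vartheta)$ for every $\vartheta<1-\log^+\kappa/\log(1/r)$. Here $\lambda$ is the $L_2$ distance from the optimal Q function to the span. The constants depend neither on the basis nor on the memory length. A two-state example shows that the threshold $\kappa r=1$ and the exponent are sharp for the accuracy of this method.
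\end{abstract}

\section{Introduction}
A standard way to learn in a POMDP is to treat the last $N$ observations and actions as the state. Little is lost when the nonlinear filter forgets its prior \cite{KY22,KY23,KBY,JK}, but the resulting table grows exponentially with $N$. With continuous observations, bins of diameter $\epsilon$ and a memory of order $\log(1/\epsilon)$ give a table of size $\epsilon^{-\Theta(\log(1/\epsilon))}$. One would like to replace the table by any basis that approximates the optimal Q function well.

For policy evaluation this is possible: the limit of temporal difference learning is within a constant factor of the best approximation \cite{TVR}. No such statement holds for Q-learning, even under full observation. Convergence is proved in \cite{MMR} under a covariance condition, and in \cite{LL} under a condition on a joint spectral radius. With parameter-dependent exploration the iterates can be kept bounded \cite{Meyn,LXZ}, but the projected Bellman equation may then have a wrong solution even if the optimal Q function lies in the span \cite{MM}. Target networks with truncation give an error bound in terms of the Bellman images of the whole function class \cite{CCM}. The tournament method of \cite{XJ} only requires the optimal Q function to be approximable. It needs bounded density ratios for the transitions, and for a sliding window these ratios are infinite or exponential in $N$.

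Linear function approximation on finite-memory variables is studied by Kara \cite{Kara25,Kara26}. There, Q-learning is shown to converge for exactly linear models, for indicator functions of one discretization, and under the condition $\beta^2\Sigma_\theta<\Sigma_\gamma$ on the feature covariances of the greedy and exploration policies. Only the last case allows general basis functions, and it comes without an error bound. It is also restrictive. If exploration is uniform over $m$ actions and $-\one_{\{u=1\}}$ is in the span, testing the condition on this function gives $\beta\sqrt m<1$. In these works, filter stability serves only to bound the error of truncating the memory.

We show that filter stability also stabilizes the learning iteration. A given basis is first \emph{completed}: we add the functions obtained by freezing its oldest arguments, and multiply by indicators of a discretization whose size is independent of the basis and the memory. For product-form functions the dimension stays linear in the memory length. For regular channels, uniform exploration and an inverse covariance gain, the requirement $\beta\sqrt m<1$ then relaxes to $\beta r\sqrt m<1$, where $r$ is the pathwise forgetting rate. This holds for every discount factor if $r\le m^{-1/2}$. Under a margin condition and a corresponding bound on $r$, the asymptotic error is controlled by the approximation error of the optimal Q function alone (Theorem~\ref{main}). The span need not be closed under the Bellman mapping. Theorem~\ref{sharp} shows that the threshold and the error exponent are sharp for this method. For finitely many hidden states and a known channel, the same assumptions yield a basis of size polynomial in $1/\epsilon$ (Corollary~\ref{poly}).

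The reason is that a Bellman update can enlarge an error by a factor $\beta\sqrt m$, but it also shortens the memory of that error by one step. New dependence on lag $j$ enters only with weight $r^j$. The completion prevents the projection from moving errors back to older lags.

The use of a strong and a weak norm comes from the theory of transfer operators \cite{LY,KL}. Invariant subspaces were used to stabilize off-policy evaluation in \cite{GB}; here the invariance is under operators that average out old observations. The margin condition is a conditional form of the one in \cite{Far}, the matrix gain is that of \cite{CVR}, and the scaling argument for the iterates is from \cite{BM}.

\subsection{Partially Observed Markov Decision Processes}
The hidden state $X_t$ lies in a Borel space $\X$, the observation $Y_t$ in a compact Euclidean set $\Y$ (possibly finite), and the action $U_t$ in $\U=\{1,\dots,m\}$, $m\ge2$. Given $X_t=x$, the observation has law $g(x,y)\nu(dy)$, where $\nu$ is a probability measure. The next state has law $\mathcal T(\cdot|X_t,U_t)$, and the cost is $c(X_t,Y_t,U_t)$. Policies use the observations and the past actions. For a prior $\mu$, let $J^*(\mu)$ be the least expected cost discounted by $\beta\in(0,1)$. We put $\kappa=\beta\sqrt m$.

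We call $Z_t=(Y_t,U_t)$ a \emph{frame}. A frame updates the predictor by
\[
F_{(y,u)}\mu=\frac{\int \mathcal T(\cdot|x,u)g(x,y)\mu(dx)}{\int g(x,y)\mu(dx)} .
\]
Strings of frames are indexed by lag, newest first. For $z_{<j}=(z_0,\dots,z_{j-1})$ with $z_i=(y_i,u_i)$, let $F[z_{<j}]=F_{z_0}\cdots F_{z_{j-1}}$. We use $\|\mu-\mu'\|_{TV}=\sup_{|f|\le1}|\mu(f)-\mu'(f)|$.

\begin{assumption}\label{A1}
There are $C_0\ge2$ and $r\in(0,1)$ such that:
\begin{itemize}
\item[(a)] $C_0^{-1}\le g\le C_0$ and $|c|\le C_0$, and $g$ and $c$ are $C_0$-Lipschitz in $y$;
\item[(b)] $\|F[z_{<j}]\mu-F[z_{<j}]\mu'\|_{TV}\le C_0r^j$ for all $j$, all strings and all priors.
\end{itemize}
\end{assumption}
For example, if $\varepsilon\xi_u\le\mathcal T(\cdot|x,u)\le\varepsilon^{-1}\xi_u$ for some measures $\xi_u$ and $\varepsilon\in(0,1)$, then (b) holds with $r=(1-\varepsilon^2)/(1+\varepsilon^2)$ \cite{LO}.

During learning, each action is uniform on $\U$ and independent of everything before it, and the costs are recorded. The letter $C$ denotes constants that may change from line to line. They depend only on $\beta$, $m$, the constants in the assumptions, and the exponents and weights fixed below. \emph{They never depend on the basis, its memory, or the discretization.}

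\section{Finite-Memory Variables and Completion of a Basis}
Partition $\Y$ into $M$ Borel bins of diameter at most $\ell$. The \emph{cell} of a frame $(y,u)$ is the bin of $y$ together with $u$. Fix a block length $k\ge1$, and put
\[
\delta=r^k+k\ell .
\]
We always assume $\delta\le1$. If $\Y$ is finite, one can take $\ell=0$.

\subsection{Likelihoods and ergodicity}
Let $L(z_{<j}|\mu)$ be the density of $j$ consecutive frames when the state at the oldest of them has law $\mu$. The reference measure is the product of copies of $\nu$ and of the uniform law on $\U$. This density is linear in $\mu$.

\begin{lemma}\label{lik}
Let Assumption~\ref{A1} hold.
\begin{itemize}
\item[(a)] Both $|L(z_{<j}|\mu)/L(z_{<j}|\mu')-1|$ and $\|F[z_{<j}]\mu-F[z_{<j}]\mu'\|_{TV}$ are at most $C\|\mu-\mu'\|_{TV}$.
\item[(b)] If the oldest $\min(j,k)$ frames of $z_{<j}$ and $z'_{<j}$ have the same cells, then
\[
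\left|\log\frac{L(z_{<j}|\mu)}{L(z_{<j}|\mu')}-\log\frac{L(z'_{<j}|\mu)}{L(z'_{<j}|\mu')}\right|\le C\delta .
\]
\item[(c)] During learning, $X_t$ is a uniformly ergodic Markov chain.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\log L(z_{<j}|\mu)-\log L(z_{<j}|\mu')$ as a sum of logarithms of ratios of one-step predictive densities, starting from the oldest frame. By Assumption~\ref{A1}, the $i$th term has absolute value at most $Cr^i$. Thus $L(z_{<j}|\mu)\le CL(z_{<j}|\mu')$ for all priors, including point masses. Linearity in $\mu$ gives the first bound in (a). The second follows because $F[z_{<j}]\mu$ is the image of the probability measure $L(z_{<j}|x)\mu(dx)/L(z_{<j}|\mu)$ under a kernel that does not depend on $\mu$.

For (b), the terms with $i\ge k$ contribute at most $Cr^k$. The other terms form the log-likelihood ratio of the oldest block. Moving its observations within their bins changes the weight $\prod g(x_i,y_i)$ of each hidden path by a factor between $\exp(-Ck\ell)$ and $\exp(Ck\ell)$. The same is therefore true of each likelihood.

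For (c), the law of $X_j$ is the mixture of $F[z_{<j}]\mu$ with weights $L(z_{<j}|\mu)$. The weights for two priors have a common part of mass at least $1/C$. The two laws thus differ by at most $2(1-1/C)+C_0r^j$, which is less than $2$ for large $j$. Dobrushin's criterion applies.
\end{proof}

\subsection{Reduction to a fully observed model}
Let $\pi_x$ be the invariant law of $X_t$, and let $\pi$ be the stationary law of the infinite past $z=(Z_t,Z_{t-1},\dots)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\pi)$. By Assumption~\ref{A1}(b), the limit $b(z)=\lim_jF[z_{<j}]\mu$ exists and does not depend on $\mu$. By martingale convergence, it is the law of $X_{t+1}$ given $z$. The next observation has density $p(y|z)=\int g(x,y)b(z)(dx)$.

Let $\bar c(z)$ be the expected current cost given $z$, computed by Bayes' rule from $b(z_{\ge1})$ and $z_0$. Define
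\[
Tf(z)=\bar c(z)+\beta\int\min_v f((y,v),z)\,p(y|z)\nu(dy).
\]
The optimal Q function of the POMDP is $Q^*(z)=\bar c(z)+\beta J^*(b(z))$, and $TQ^*=Q^*$. We compare the learned values directly with $Q^*$, so the cost of truncating the memory is part of the approximation error.

The function $J^*$ is an infimum of linear functionals bounded by $C_0/(1-\beta)$, so it is Lipschitz in total variation. Hence
\begin{equation}\label{Qlip}
|Q^*((y,v),z)-Q^*((y',v),z')|\le C\big(|y-y'|+\|b(z)-b(z')\|_{TV}\big).
\end{equation}
Assumption~\ref{A1}(b) and the comparison of path weights above also give
\begin{equation}\label{blip}
\|b(z)-b(z')\|_{TV}\le
\begin{cases}
C_0r^j&\text{if }z_{<j}=z'_{<j},\\
C(r^j+j\ell)&\text{if $j\le k$ and $z_{<j},z'_{<j}$ have the same cells.}
\end{cases}
\end{equation}

We use the following $\sigma$-fields:
\begin{itemize}
\item $\F_j$ is generated by $z_{<j}$, with $\F_0$ trivial, and $E_j=E[\,\cdot\,|\F_j]$;
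\item $\Hc$ is generated by the cells of the $k$ newest frames, and $\G_j=\F_j\vee\Hc$;
\item $\B_j$ is generated by the cells of the frames $z_i$ with $\max(0,j-k)\le i<j$.
\end{itemize}
For a weight $w>1$, we measure the memory of a function by
\[
\tau_j(f)=\|f-E_jf\|,\quad \sigma_j(f)=\|f-E[f|\G_j]\|,\quad [f]_w=\sup_{j\ge0}w^j\tau_j(f),\quad \|f\|_w=\|f\|+[f]_w .
\]
Then $\sigma_j\le\tau_j$. By \eqref{Qlip} and \eqref{blip},
\begin{equation}\label{Qtail}
\tau_j(Q^*)\le Cr^j,\qquad \sigma_0(Q^*)\le C\delta .
\end{equation}

\subsection{Completion of a basis}
Let $\phi^1,\dots,\phi^d$ be bounded measurable functions, where $\phi^i$ is a function of $z_{<N_i}$ and $N_i\le N$. A \emph{$j$-slice} of $f$ is a function $z_{<j}\mapsto f(z_{<j},\bar z)$, obtained by freezing all older frames. Let $W_0$ be the constants. For $1\le j\le N$, let $W_j$ be the span of the $j$-slices of those $\phi^i$ with $N_i\ge j$.

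\begin{assumption}\label{A2}
The spaces $W_j$ are finite dimensional.
\end{assumption}
The \emph{completion} of the basis is
\[
V=\sum_{j=0}^NV^{(j)},\qquad V^{(j)}=\operatorname{span}\{\one_A\one_Bf:\ A\in\Hc,\ B\in\B_j,\ f\in W_j\}.
\]
It contains every $\phi^i$ and the constants, and it is closed under multiplication by $\Hc$-measurable functions. It is built from the basis, the bins and $k$ alone. We denote the orthogonal projection onto $V$ in $L_2(\pi)$ by $\Pi$.

Suppose that each $\phi^i$ is a product of functions of single frames. This covers stacked frames, monomials, tensor-product splines and wavelets, and isotropic Gaussian radial functions. Then $\dim W_j\le d$, so
\begin{equation}\label{dim}
\dim V\le (Mm)^{2k}(1+Nd).
\end{equation}
If instead each $\phi^i$ is the output of a machine with $n$ states that reads the window from its oldest frame, then $\dim W_j\le nd$. For finite $\Y$, Assumption~\ref{A2} holds for every basis.

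\section{Learning Approximate Optimal Q-Values}
Let $\bPsi$ be a vector of functions that form a basis of $V$ in $L_2(\pi)$, and let $\Sigma=\int\bPsi\bPsi^\intercal d\pi$. Write $Q_t=\theta_t^\intercal\bPsi$ and $\bPsi_t=\bPsi(Z_t,Z_{t-1},\dots)$. Once $\max(N,k)$ frames have been recorded, we iterate
\begin{equation}\label{iter}
\theta_{t+1}=\theta_t+\alpha_tG_t\bPsi_t\Big[c(X_t,Y_t,U_t)+\beta\min_vQ_t((Y_{t+1},v),Z_t,\dots)-\theta_t^\intercal\bPsi_t\Big].
\end{equation}
The prior and the initial parameter are arbitrary. The rates $\alpha_t$ are deterministic and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The gains satisfy $G_t\to\Sigma^{-1}$ almost surely. One model-free choice is $G_t=(t+1)(I+\sum_{i\le t}\bPsi_i\bPsi_i^\intercal)^{-1}$. For an orthonormal $\bPsi$ one can take $G_t=I$, which is the iteration of \cite{Kara25}.

Let $\Delta(y,z)$ be the difference between the two smallest of the numbers $Q^*((y,v),z)$, $v\in\U$.
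\begin{assumption}\label{A3}
There are $a,C_1>0$ such that $\nu\{y:\Delta(y,z)\le s\}\le C_1s^a$ for all $z$ and all $s>0$.
\end{assumption}
If the gap is bounded away from zero, every $a$ is allowed. The assumption holds with $a=1$, whatever the hidden dynamics, if the observation includes independent uniform prices $\xi_v\in[0,1]$ and action $v$ adds $\xi_v$ to the cost. Indeed, $Q^*((y,v),z)$ is then $\xi_v$ plus a term free of the current prices.

Let $\gamma_t$ be a greedy policy for $Q_t$; it has finite memory. Let $J(\gamma,z)$ be the expected discounted cost when $\gamma$ takes over after the past $z$. We put
\[
\mathcal E_t=\|Q_t-Q^*\|+\int\big[J(\gamma_t,z)-J^*(b(z))\big]\pi(dz),
\]
\[
\lambda=\inf_{\theta\in\mathbb R^d}\Big\|Q^*-\sum_i\theta^i\phi^i\Big\|,\qquad
\vartheta^*=1-\frac{\log\max(1,\kappa)}{\log(1/r)} .
\]

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\kappa r<1$.
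\begin{itemize}
\item[(i)] For every $\epsilon>0$ there is $\delta_0>0$ such that, if $\delta\le\delta_0$, then almost surely the iterates \eqref{iter} are bounded and $\limsup_t\mathcal E_t\le\epsilon$.
\item[(ii)] Suppose also that Assumption~\ref{A3} holds and that $\kappa r^{\min(1,a/2)}<1$. For every $\vartheta\in(0,\vartheta^*)$ there are $\delta_0>0$ and $C$ such that, if $\delta\le\delta_0$, then almost surely the iterates are bounded and
\[
\limsup_{t\to\infty}\mathcal E_t\le C\lambda^\vartheta .
\]
\end{itemize}
The constants depend only on $\beta,m,r,C_0$, together with $\epsilon$ in (i) and $a,C_1,\vartheta$ in (ii).
\end{theorem}

In (ii), one discretization serves all bases, all memory lengths and all accuracies. The factor $(Mm)^{2k}$ in \eqref{dim} is therefore a constant, though it may be large. If $\lambda=0$, then $Q_t\to Q^*$ almost surely. For $\lambda>0$, we do not claim that the iterates converge to a single point.

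\begin{remark}
Filter stability alone does not give stability. Let $c\equiv-1$, and let $\Lambda$ be the length of the initial run of ones in $(u_0,u_1,\dots)$. Use the single function $\phi=m^{\Lambda/2}\one_{\{1\le\Lambda\le n\}}$, without completion. Up to the gain, the mean update is $-E\phi-\theta E\phi^2$ for $\theta\ge0$, and $-E\phi+\theta(\kappa\frac{n-1}{n}-1)E\phi^2$ for $\theta<0$. If $\kappa>1$ and $n$ is large, it is at most $-E\phi<0$ everywhere, whatever the value of $r$.
\end{remark}

The rest of this section proves Theorem~\ref{main}. Assumptions~\ref{A1} and~\ref{A2} are in force throughout.

\subsection{The projection mapping}
The space $V$ need not be invariant under $E_j$. It is, however, invariant under a nearby operator.

\begin{lemma}\label{inv}
There are positive functions $\Gamma_j$, $j\ge0$, such that $E_j[\Gamma_jf]\in V$ for all $f\in V$, and
\begin{equation}\label{Gam}
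E_j\Gamma_j=1,\qquad \|\Gamma_j-E_{j+n}\Gamma_j\|_\infty\le\eta_n:=C\min(\delta,r^n)\quad(n\ge0).
\end{equation}
Moreover, for all $f\in L_2(\pi)$ and all $j$,
\begin{equation}\label{sigPi}
\sigma_j(\Pi f)\le\sigma_j(f)+C\delta\|f\|.
\end{equation}
\end{lemma}
\begin{proof}
Given $z_{<j}$, the older frames have law
\[
\pi(d\bar z|z_{<j})=\frac{L(z_{<j}|b(\bar z))}{L(z_{<j}|\pi_x)}\,\pi(d\bar z).
\]
Choose a string $z^B$ of length $j$ in each atom $B$ of $\B_j$. On $B$, put
\[
\Gamma_j(z)=\frac{L(z^B|b(z_{\ge j}))}{L(z^B|\pi_x)}\cdot\frac{L(z_{<j}|\pi_x)}{L(z_{<j}|b(z_{\ge j}))}.
\]
Then
\begin{equation}\label{avg}
E_j[\Gamma_jf](z)=\sum_B\one_B(z)\int f(z_{<j},\bar z)\,\pi(d\bar z|z^B),
\end{equation}
and in particular $E_j\Gamma_j=1$. Lemma~\ref{lik}(b) gives $|\log\Gamma_j|\le C\delta$. By Lemma~\ref{lik}(a) and \eqref{blip}, $\Gamma_j$ varies by at most $Cr^n$ when $z_{<j+n}$ is fixed. This proves \eqref{Gam}.

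Consider a generator $f=\one_A\one_{B'}f'$ of $V^{(i)}$. Suppose first that $j\le i$. The $j$-slices of its three factors are, respectively, $\Hc$-measurable, $\B_j$-measurable, and in $W_j$. So the $j$-slices of $f$ lie in $V^{(j)}$. Their integrals do too, since the coordinates of a finite-dimensional function space are given by finitely many point evaluations. As $V^{(j)}$ is closed under multiplication by $\one_B$, the function \eqref{avg} lies in $V^{(j)}$.

If $j>i$, then $E_j[\Gamma_jf]=\one_{B'}f'E_j[\Gamma_j\one_A]$. The last factor is $\one_A$ if $j\ge k$. If $j<k$, it is $\Hc$-measurable by \eqref{avg}, since $\B_j\subset\Hc$. In both cases the product lies in $V^{(i)}$.

For \eqref{sigPi}, let $P=E[\,\cdot\,|\G_j]$ and $\tilde Pf=P(\Gamma_jf)/P\Gamma_j$. Then $\|P-\tilde P\|\le C\delta$ in operator norm. Also,
\[
\tilde Pf=\sum_D\one_D\frac{E_j[\Gamma_j\one_Df]}{E_j[\Gamma_j\one_D]},
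\]
where $D$ runs over the non-null atoms generated by the cells of $z_j,\dots,z_{k-1}$. For $j\ge k$, the only such atom is the whole space. The sets $D$ and the denominators are $\Hc$-measurable, so $\tilde PV\subset V$. Hence $\|(I-\Pi)P\Pi\|\le C\delta$. The commutator $P\Pi-\Pi P$ is this operator minus its adjoint, so its norm is at most $C\delta$. Now use $(I-P)\Pi f=\Pi(I-P)f-(P\Pi-\Pi P)f$.
\end{proof}

An error at lag $j$ may later be amplified by $\kappa^j$. A bound such as \eqref{sigPi}, whose error term does not decay in $j$, is therefore not enough. The next result supplies the decay.

\begin{prop}\label{proj}
Let $1<w<1/r$ and $\eta=\sum_{n\ge0}w^{n+1}\eta_n$, so that $\eta\to0$ as $\delta\to0$. If $\eta\le1/8$, then
\[
[\Pi f]_w\le(1+16\eta)[f]_w+8\eta\|f\| .
\]
\end{prop}
\begin{proof}
We may assume $[f]_w<\infty$. Put $\hat f=\Pi f$ and $h=f-\hat f$. Since $\hat f$ has finite memory, $[\hat f]_w<\infty$.

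We first bound $\Pi E_jh$. By Lemma~\ref{inv}, $V^\perp$ is invariant under the adjoint of $E_i[\Gamma_i\,\cdot\,]$, which is $\Gamma_iE_i$. Define
\[
h_{-1}=h,\qquad \zeta_i=E_ih_{i-1},\qquad h_i=h_{i-1}-\Gamma_i\zeta_i\quad(i\ge0).
\]
Then $h_i\in V^\perp$ and $E_ih_i=0$. With the convention $E_{-1}=0$, this gives
\[
\zeta_j=(E_j-E_{j-1})h_{j-1}=(E_j-E_{j-1})h-\sum_{i<j}(E_j\Gamma_i-E_{j-1}\Gamma_i)\zeta_i .
\]
By \eqref{Gam}, $\|E_j\Gamma_i-E_{j-1}\Gamma_i\|_\infty\le\eta_{j-1-i}$. Therefore
\[
w^j\|\zeta_j\|\le w\|h\|_w+\eta\max_{i<j}w^i\|\zeta_i\|,
\]
and by induction $w^j\|\zeta_j\|\le2w\|h\|_w$. The function $h-h_j=\sum_{i\le j}\Gamma_i\zeta_i$ lies in $V^\perp$, and its image under $E_j$ is $E_jh$. Consequently,
\begin{equation}\label{leak}
\|\Pi E_jh\|=\Big\|\Pi\sum_{i\le j}(E_j\Gamma_i-\Gamma_i)\zeta_i\Big\|\le\sum_{i\le j}\eta_{j-i}\|\zeta_i\|\le2\eta w^{-j}\|h\|_w .
\end{equation}

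Next, take the test function $\varphi=\hat f-E_j[\Gamma_j\hat f]\in V$. It can be written as
\[
\varphi=(I-E_j)\hat f-E_j\big[(\Gamma_j-1)(I-E_j)\hat f\big],
\]
so $\|\varphi\|\le2\tau_j(\hat f)$. Orthogonality gives
\[
0=\langle\varphi,h\rangle=\big\langle(I-E_j)\hat f,(I-E_j)(f-\hat f)\big\rangle+\langle\varphi,\Pi E_jh\rangle .
\]
By the Cauchy--Schwarz inequality, $\tau_j(\hat f)\le\tau_j(f)+2\|\Pi E_jh\|$. Together with \eqref{leak}, this yields
\[
[\hat f]_w\le[f]_w+4\eta\big(\|f\|+[f]_w+[\hat f]_w\big).
\]
Rearranging proves the claim.
\end{proof}

\subsection{The Bellman mapping}
For bounded $e$ and $f$, define
\[
R(e)=T(Q^*+e)-Q^*,\qquad Sf(z)=\int\max_v|f((y,v),z)|\,p(y|z)\nu(dy).
\]
We have $(Sf)^2\le S(f^2)$, and a maximum of $m$ nonnegative numbers is at most $m$ times their average. By stationarity,
\begin{equation}\label{basic}
|R(e)-R(e')|\le\beta S(e-e'),\qquad \|Sf\|\le\sqrt m\,\|f\|,\qquad \|Sf\|_\infty\le\|f\|_\infty .
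\end{equation}
In particular, $\|R(e)\|\le\kappa\|e\|$.

We treat the two parts of Theorem~\ref{main} together. For part (i), set $\rho=1$ and $\chi=1$. For part (ii), set $\chi=0$ and fix $\rho\in(0,\min(1,a/2))$ with $\kappa r^\rho<1$. In either case, fix $\bar\beta\in(\beta,1)$ and $w$ such that
\begin{equation}\label{par}
\max(1,\kappa)<\bar\kappa:=\bar\beta\sqrt m<w<r^{-\rho}.
\end{equation}
The weight $w$ can be taken arbitrarily close to $\max(1,\kappa)$.

\begin{prop}\label{bell}
For all bounded $e$ and all $j\ge0$,
\begin{align}
\tau_j(R(e))&\le\kappa\,\tau_{j+1}(e)+Cr^{\rho j}(\|e\|+\chi),\label{LY1}\\
\sigma_j(R(e))&\le\kappa\,\sigma_{j+1}(e)+C\delta^{\rho}(\|e\|+\chi).\label{LY2}
\end{align}
\end{prop}
\begin{proof}
Let $(\mathcal A,\mathcal A^+)$ be $(\F_j,\F_{j+1})$ or $(\G_j,\G_{j+1})$, and put $\bar e=E[e|\mathcal A^+]$. By \eqref{basic}, $\|R(e)-R(\bar e)\|\le\kappa\|e-\bar e\|$. It remains to approximate $R(\bar e)$ by an $\mathcal A$-measurable function.

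Let $z'$ be an $\mathcal A$-measurable representative of the atom of $\mathcal A$ containing $z$. We compare $R(\bar e)(z)$ with $R(\bar e)(z')$. For fixed $y$, put
\[
q_v=Q^*((y,v),z),\quad q'_v=Q^*((y,v),z'),\quad e_v=\bar e((y,v),z)=\bar e((y,v),z'),\quad \xi=\max_v|e_v| .
\]
By \eqref{Qlip} and \eqref{blip}, $\max_v|q_v-q'_v|\le h$ and $|p(y|z)-p(y|z')|\le h\,p(y|z)$. Here $h=Cr^j$ in the first case and $h=C\delta$ in the second. Let $D(q)=\min_v(q_v+e_v)-\min_vq_v$, so that $|D|\le\xi$. Then
\begin{equation}\label{osc}
|R(\bar e)(z)-R(\bar e)(z')|\le\int\big(h\xi+|D(q)-D(q')|\big)p(y|z)\nu(dy).
\end{equation}
We also have
\[
|D(q)-D(q')|\le2\min(\xi,h),\qquad \iint\xi^2\,p(y|z)\nu(dy)\pi(dz)\le m\|e\|^2 .
\]
So the $L_2(\pi)$ norm of \eqref{osc} is at most $Ch(\|e\|+1)$. This proves the case $\rho=\chi=1$.

Now let Assumption~\ref{A3} hold. If $\Delta(y,z)>2\xi+2h$, then one action minimizes all four of $q_v$, $q'_v$, $q_v+e_v$ and $q'_v+e_v$, and so $D(q)=D(q')$. Otherwise $\max(\xi,h)\ge\Delta/4$, and $\min(\xi,h)=\xi h/\max(\xi,h)\le4\xi h/\Delta$. In both cases,
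\[
|D(q)-D(q')|\le2\xi\min(1,4h/\Delta)\le2\xi(4h/\Delta)^\rho .
\]
Since $2\rho<a$, we have $\s\sup_z\int\Delta^{-2\rho}p(y|z)\nu(dy)\le C$. The Cauchy--Schwarz inequality in $y$ now bounds the $L_2(\pi)$ norm of \eqref{osc} by $Ch^\rho\|e\|$.
\end{proof}

The mapping $T$ need not contract in $L_2(\pi)$. We use instead the norm
\[
\|f\|_S=\sum_{n\ge0}\bar\beta^n\|S^nf\|,\qquad S^0f=|f| .
\]
It dominates $\|f\|$ and is monotone in $|f|$. It also satisfies $\|Sf\|_S\le\|f\|_S/\bar\beta$, so that
\begin{equation}\label{contr}
\|R(e)\|_S\le(\beta/\bar\beta)\|e\|_S .
\end{equation}

\begin{lemma}\label{interp}
For every bounded $f$ and every integer $n\ge0$,
\[
\|f\|_S\le C\big(\bar\kappa^n\|f\|+(\bar\kappa/w)^n[f]_w\big).
\]
\end{lemma}
\begin{proof}
Write $f=\sum_{j\ge0}f_j$ in $L_2(\pi)$, where $f_j=(E_j-E_{j-1})f$. For $i\le j$, we have $\|S^if_j\|\le m^{i/2}\|f_j\|$. Since $f_j$ is $\F_j$-measurable, Lemma~\ref{lik}(a) gives
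\[
(S^jf_j)^2(z)\le S^j(f_j^2)(z)\le m^j\int f_j^2\,L(\cdot|b(z))\le Cm^j\int f_j^2\,L(\cdot|\pi_x)=Cm^j\|f_j\|^2 .
\]
The integrals are taken against the reference measure. Thus $\|S^if_j\|\le Cm^{j/2}\|f_j\|$ for all $i\ge j$, and $\|f_j\|_S\le C\bar\kappa^j\|f_j\|$. Each $S^i$ is subadditive and continuous on $L_2(\pi)$, so we may sum these bounds over $j$. Use $\|f_j\|\le\|f\|$ for $j\le n$ and $\|f_j\|\le w^{1-j}[f]_w$ for $j>n$.
\end{proof}

\subsection{The mean flow}
In terms of $Q=\theta^\intercal\bPsi$, the mean flow of \eqref{iter} is
\begin{equation}\label{flow}
\frac{dQ}{ds}=\Pi TQ-Q,\qquad Q(s)\in V .
\end{equation}
Put $Q^\perp=Q^*-\Pi Q^*$ and $\omega=1-\sqrt{\beta/\bar\beta}$.

\begin{prop}\label{ode}
For every $\epsilon\in(0,1)$ there are $\delta_0>0$ and $C_\epsilon$, independent of the basis and the discretization, such that for $\delta\le\delta_0$ every solution of \eqref{flow} satisfies
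\[
\|Q(s)-Q^*\|_S\le\epsilon\chi+C_\epsilon\big(\|Q^\perp\|_w+\exp(-\omega s)\|Q(0)-Q^*\|_w\big).
\]
\end{prop}
\begin{proof}
Let $e=Q-Q^*$, $R=R(e)$ and $R^\perp=R-\Pi R$. Then
\begin{equation}\label{err}
\dot e=-e+\Pi R-Q^\perp=-e+R-R^\perp-Q^\perp .
\end{equation}
Fix $s$. For a nonnegative function $\varphi$ of time, write $\{\varphi\}=\sup_{0\le s'\le s}\exp(-\omega(s-s'))\varphi(s')$. Variation of constants gives, for each seminorm $\mathsf n$ used below,
\begin{equation}\label{duh}
\{\mathsf n(e)\}\le\exp(-\omega s)\mathsf n(e(0))+\frac{\{\mathsf n(\Pi R)\}+\mathsf n(Q^\perp)}{1-\omega}.
\end{equation}
The left side is finite, because $Q$ stays in a bounded subset of $V$ on $[0,s]$ and $[Q^*]_w<\infty$. Set
\[
H=\{\|e\|\}+\chi,\qquad D=\|Q^\perp\|_w+\exp(-\omega s)\|e(0)\|_w .
\]

\emph{Step 1: the error has short memory.} Take $\delta$ so small that $\eta\le1/8$ and $1+16\eta\le(1-\omega)^{-1}$. By \eqref{LY1} and \eqref{par},
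\[
[R]_w\le(\kappa/w)[e]_w+C(\|e\|+\chi).
\]
Since $\kappa(1-\omega)^{-2}=\bar\kappa$, Proposition~\ref{proj} and \eqref{duh} give $\{[e]_w\}\le(\bar\kappa/w)\{[e]_w\}+C(H+D)$. As $\bar\kappa<w$, we obtain
\begin{equation}\label{step1}
\{[e]_w\}+\{[R^\perp]_w\}\le C(H+D).
\end{equation}

\emph{Step 2: the projection discards little.} By \eqref{LY2}, \eqref{sigPi} and \eqref{duh}, both $\{\sigma_j(e)\}$ and $\{\sigma_j(R)\}$ are at most
\[
\bar\kappa\{\sigma_{j+1}(e)\}+C(\delta^\rho H+D).
\]
Since $V$ contains all $\Hc$-measurable functions, $\|R^\perp\|\le\sigma_0(R)$. Iterate the preceding bound $l\ge1$ times, and then use $\sigma_l(e)\le w^{-l}[e]_w$ and \eqref{step1}. This gives
\begin{equation}\label{step2}
\{\|R^\perp\|\}\le C\big((\bar\kappa/w)^l+\bar\kappa^l\delta^\rho\big)H+C\bar\kappa^lD .
\end{equation}

\emph{Step 3: contraction.} By \eqref{contr}, \eqref{duh} and Lemma~\ref{interp},
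\[
\{\|e\|_S\}\le(1-\omega)\{\|e\|_S\}+C\{\|R^\perp\|_S\}+CD .
\]
Apply Lemma~\ref{interp} to $R^\perp$, and insert \eqref{step1} and \eqref{step2}. For all $n,l\ge1$,
\[
\{\|e\|_S\}\le C\big((\bar\kappa/w)^n+\bar\kappa^n(\bar\kappa/w)^l+\bar\kappa^{n+l}\delta^\rho\big)H+C\bar\kappa^{n+l}D,
\]
with $C$ independent of $n$ and $l$. Choose first $n$, then $l$, and then $\delta_0$, so that the coefficient of $H$ is at most $\epsilon/2$. Since $H\le\{\|e\|_S\}+\chi$, the claim follows.
\end{proof}

\subsection{Error bounds for the learned values}
\begin{lemma}\label{sa}
Let $\bar Q$ be bounded, and let $\|\cdot\|_*$ be a norm on the span of $V$ and $\bar Q$. Suppose that for some $A,\omega>0$ and $\epsilon_0\ge0$, every solution of \eqref{flow} satisfies
\[
\|Q(s)-\bar Q\|_*\le\epsilon_0+A\exp(-\omega s)(1+\|Q(0)\|).
\]
Then almost surely the iterates \eqref{iter} are bounded and $\limsup_t\|Q_t-\bar Q\|_*\le\epsilon_0$.
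\end{lemma}
\begin{proof}
Constants in this proof may depend on the basis. Write the increment in \eqref{iter} as $\alpha_tG_tf(\theta_t,1,\Xi_t)$. Here the second argument multiplies the cost, and $\Xi_t$ is a segment of fixed length of the process $(X,Y,U)$. The function $f$ is positively homogeneous and uniformly Lipschitz in its first two arguments. Let $\bar f$ be its stationary mean.

By Lemma~\ref{lik}(c), $\Xi_t$ is a uniformly ergodic Markov chain, so bounded functions have bounded solutions to its Poisson equation. For fixed first two arguments, $\sum_t\alpha_t(f-\bar f)$ is then an $L_2$-bounded martingale plus a telescoping series. The latter converges because $\alpha_t$ is monotone. We apply this on a countable dense set, and use the Lipschitz bound and $G_t\to\Sigma^{-1}$. Almost surely, the sums of $\alpha_t(G_tf-\Sigma^{-1}\bar f)$ over intervals of bounded total step size then tend to zero as the intervals move to infinity, uniformly on compact sets of arguments.

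Let $s_t=\sum_{i<t}\alpha_i$, and let $\theta^{(n)}(\cdot)$ be the mean flow started from $\theta_n$. Fix $s>0$, and divide $(\theta_t,1)$ by $1+|\theta_n|$ for $0\le s_t-s_n\le s$. By homogeneity, the rescaled sequence obeys the same recursion. By Gronwall's inequality, it stays in a fixed compact set, and its increments are $O(\alpha_t)$. Freeze its value on subintervals of small total step size, apply the previous paragraph on each, and use Gronwall's inequality again. This yields
\begin{equation}\label{track}
\sup_{0\le s_t-s_n\le s}|\theta_t-\theta^{(n)}(s_t-s_n)|=o(1)(1+|\theta_n|),\qquad n\to\infty .
\end{equation}

Take $s$ large. The hypothesis and \eqref{track} give a constant $A'$ such that $|\theta_t|\le A'+|\theta_n|/2$ whenever $n$ is large and $s_t-s_n\in[s-1,s]$. The intermediate iterates are $O(1+|\theta_n|)$. Hence the sequence is bounded. Applying \eqref{track} once more, we get $\limsup_t\|Q_t-\bar Q\|_*\le\epsilon_0+O(\exp(-\omega s))$ for every $s$. Let $s\to\infty$.
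\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $w'\in(w,1/r)$ and put $\vartheta'=1-\log w/\log w'$. In part (ii), choose $\bar\beta$, $w$ and $w'$ so that $\vartheta'\ge\vartheta$. For small $\delta$, Proposition~\ref{proj} and \eqref{Qtail} give $[Q^\perp]_{w'}\le C$. Therefore
\[
\tau_j(Q^\perp)\le\min\big(\|Q^\perp\|,C(w')^{-j}\big)\le Cw^{-j}\|Q^\perp\|^{\vartheta'} .
\]
Since $\|Q^\perp\|\le C$, it follows that $\|Q^\perp\|_w\le C\|Q^\perp\|^{\vartheta'}$. Also, $\|Q^\perp\|\le\min(\lambda,C\delta)$ by \eqref{Qtail}. By Proposition~\ref{ode} and Lemma~\ref{sa}, almost surely the iterates are bounded and
\begin{equation}\label{final}
\limsup_t\|Q_t-Q^*\|_S\le\epsilon\chi+CC_\epsilon\min(\lambda,\delta)^{\vartheta'} .
\end{equation}

It remains to bound the loss $\Lambda_t(z)=J(\gamma_t,z)-J^*(b(z))$. The $Q^*$ value of a greedy action exceeds the minimum by at most $2\max_v|Q_t-Q^*|$. Subtracting the Bellman equations for $\gamma_t$ and for the optimal policy gives
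\[
0\le\Lambda_t\le2S(Q_t-Q^*)+\beta S\Lambda_t .
\]
Hence $\|\Lambda_t\|_S\le2\|Q_t-Q^*\|_S/(\bar\beta-\beta)$, and so $\mathcal E_t\le C\|Q_t-Q^*\|_S$. For (i), make $\epsilon$ small in \eqref{final} and then decrease $\delta_0$. For (ii), take $\epsilon=1/2$ and recall that $\chi=0$.
\end{proof}

\section{Sharpness and Discretization}
\subsection{The threshold and the exponent}
Let $\X=\{0,1\}$, let $\Y$ be a single point, and let $c(x,y,u)=x$. With probability $r$ the state stays where it is. Otherwise it is replaced by $\one_{\{U_t\ne1\}}$. Assumption~\ref{A1} holds with rate $r$ and $C_0=2$. Action $1$ is always optimal, with constant gap $\beta(1-r)/(1-\beta r)$. So Assumption~\ref{A3} holds for every $a$.

\begin{theorem}\label{sharp}
Let $\kappa>1$, $r\in(0,1)$ and $k\ge1$. For this POMDP, there is $c_k>0$ with the following property. For every large $n$ there is a basis with $\lambda\le Cr^n$ such that, on its completion, \eqref{iter} converges almost surely and
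\[
\lim_t\|Q_t-Q^*\|\ge c_k(\kappa r)^n .
\]
\end{theorem}
If $\kappa r\ge1$, the error therefore need not vanish as $\lambda\to0$. If $\kappa r>1$, it can be arbitrarily large for every fixed discretization. If $\kappa r<1$, then $(\kappa r)^n=(r^n)^{\vartheta^*}$, so Theorem~\ref{main}(ii) fails for every $\vartheta>\vartheta^*$. The example concerns accuracy and does not address boundedness above the threshold. Nor does it show that the stronger condition used for $a<2$ is necessary.

\begin{proof}
Here frames are actions, and $\pi$ is a product measure. Put $\psi(u)=\one_{\{u\ne1\}}-(1-1/m)$. This function has mean zero, vanishes nowhere, and satisfies $\psi(1)=-1/m$. We have
\[
\bar c=E_n\bar c+(1-r)\sum_{j\ge n}r^{j-1}\psi(u_j).
\]
For $n\ge2k$, let
\[
l=n-2k+1,\qquad A=\{u_k=\dots=u_{n-k}=1\},\qquad \varphi=1+m^{l/2}\one_A .
\]
The basis consists of the indicators of all strings of length $n$, with $N_i=n$, and the function $\psi(u_n)\varphi$, with $N_i=n+1$. By \eqref{Qtail}, $\lambda\le Cr^n$.

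The completion is the sum of $L_2(\F_n)$ and the space of products of $\varphi$ with functions of $u_0,\dots,u_{k-1}$ and $u_{n-k+1},\dots,u_n$. These variables are independent of $\varphi$, and $E\varphi^2=2E\varphi$. Thus $\Pi\psi(u_n)=\psi(u_n)\varphi/2$, while $\Pi\psi(u_j)=0$ for $j>n$. Uniformly in $z$,
\begin{equation}\label{spike}
\Pi\bar c-\bar c=h\,\psi(u_n)\one_A+O(r^n),\qquad h=\tfrac12(1-r)r^{n-1}m^{l/2}.
\end{equation}

For $f\in V$, the function $z\mapsto\min_vf(v,z)$ is $\F_n$-measurable. Hence $\Pi Tf=\Pi\bar c+\beta\min_vf(v,\cdot)$, which is a $\beta$-contraction of $V$ in the uniform norm. The mean flow converges exponentially to its fixed point $\hat Q$. By Lemma~\ref{sa}, $Q_t\to\hat Q$ almost surely.

Let $\iota z=(1,z)$. Choosing action $1$ forever gives an upper bound on $\hat Q$ and the exact value of $Q^*$. Therefore
\[
\hat Q(z)-Q^*(z)\le\sum_{i\ge0}\beta^i(\Pi\bar c-\bar c)(\iota^iz).
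\]
For $i\le n$, the leading term of \eqref{spike} at $\iota^iz$ is $h\psi(u_{n-i})\one_A(\iota^iz)$. It has mean zero, because its last two factors are independent. For $i>n$, it equals $-h/m$. Integrating against $\pi$, we get
\[
\|\hat Q-Q^*\|\ge h\beta^{n+1}/m-Cr^n .
\]
The first term is a positive constant, depending on $k$, times $(\kappa r)^n$. Since $\kappa>1$, it dominates the second for large $n$.
\end{proof}

\subsection{A polynomial-size basis for continuous observations}
Theorem~\ref{main} allows many overlapping discretizations to be used together, without passing to their common refinement. Only one of them has to fit the true model.

\begin{corollary}\label{poly}
Fix a finite $\X$, a channel, and constants $\beta,m,r,C_0,C_1,a$ with $\kappa r^{\min(1,a/2)}<1$. For every $\epsilon\in(0,1/2)$, there is a completed basis of size $\epsilon^{-O(1)}$ with the following property. For every transition kernel and cost for which Assumptions~\ref{A1} and~\ref{A3} hold with these constants, the iterates \eqref{iter} satisfy $\limsup_t\mathcal E_t\le\epsilon$ almost surely. The exponent depends only on the fixed data.
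\end{corollary}
\begin{proof}
Let $\varepsilon\in(0,1)$ and $n=\lceil\log\varepsilon/\log r\rceil$. Choose $\varepsilon$-nets, in total variation, of the transition kernels and of the probability vectors on $\X$. Also partition $\Y$ into sets of diameter at most $\varepsilon$. All three have size polynomial in $1/\varepsilon$.

For each kernel in the net, run the corresponding predictor through $z_n,\dots,z_1$ from a fixed prior, rounding to the net after each step. Call the result $\hat b$. For each such predictor, put in the basis the indicators of all joint values of $\hat b$, the action $u_0$, and the partition set containing $y_0$. A slice depends on frozen frames of positive lag only through one point of the net. The basis and all the spaces $W_j$ therefore have polynomial size. So does the completion, for which we use the fixed discretization of Theorem~\ref{main}(ii) with $\vartheta=\vartheta^*/2$.

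For the kernel nearest to $\mathcal T$, each rounded update is within $2\varepsilon$ of the true update. Telescoping with Lemma~\ref{lik}(a) and using Assumption~\ref{A1}(b), we get
\[
\|\hat b-b(z_{\ge1})\|_{TV}\le Cn\varepsilon+C_0r^n\le Cn\varepsilon .
\]
By \eqref{Qlip}, $\lambda\le Cn\varepsilon$. Taking $\varepsilon$ to be a suitable power of $\epsilon$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BM} V.~S. Borkar and S.~P. Meyn. The ODE method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.}, 38, 2000.
\bibitem{CCM} Z.~Chen, J.-P. Clarke, and S.~T. Maguluri. Target network and truncation overcome the deadly triad in Q-learning. \emph{SIAM J. Math. Data Sci.}, 5, 2023.
\bibitem{CVR} D.~Choi and B.~Van Roy. A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning. \emph{Discrete Event Dyn. Syst.}, 16, 2006.
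\bibitem{Far} A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. \emph{NeurIPS}, 2011.
\bibitem{GB} D.~Ghosh and M.~G. Bellemare. Representations for stable off-policy reinforcement learning. \emph{ICML}, 2020.
\bibitem{JK} P.~Jordan and M.~Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.
\bibitem{Kara25} A.~D. Kara. Learning POMDPs with linear function approximation and finite memory. arXiv:2505.14879, 2025.
\bibitem{Kara26} A.~D. Kara. Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151, 2026.
\bibitem{KBY} A.~D. Kara, E.~Bayraktar, and S.~Y\"uksel. Near optimal approximations and finite memory policies for POMDPs with continuous spaces. arXiv:2410.02895, 2024.
\bibitem{KY22} A.~D. Kara and S.~Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{J. Mach. Learn. Res.}, 23, 2022.
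\bibitem{KY23} A.~D. Kara and S.~Y\"uksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. \emph{Math. Oper. Res.}, 48, 2023.
\bibitem{KL} G.~Keller and C.~Liverani. Stability of the spectrum for transfer operators. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 28, 1999.
\bibitem{LY} A.~Lasota and J.~A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. \emph{Trans. Amer. Math. Soc.}, 186, 1973.
\bibitem{LL} D.~Lee and H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.
\bibitem{LO} F.~Le Gland and N.~Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.}, 14, 2004.
\bibitem{LXZ} X.~Liu, Z.~Xie, and S.~Zhang. Linear Q-learning does not diverge in $L^2$: Convergence rates to a bounded set. arXiv:2501.19254, 2025.
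\bibitem{MM} P.~Mehta and S.~Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.
\bibitem{MMR} F.~S. Melo, S.~P. Meyn, and M.~I. Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.
\bibitem{Meyn} S.~Meyn. The projected Bellman equation in reinforcement learning. \emph{IEEE Trans. Automat. Control}, 69, 2024.
\bibitem{TVR} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem{XJ} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\end{thebibliography}
\end{document}
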